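# EVALUATING FINITE INFLUENCE DIAGRAMS: A PROOF BY ONE POINTWISE INEQUALITY

Claude

*Autonomous unpublished manuscript*

Shachter's algorithm finds an optimal policy and the maximal expected utility of any oriented, regular influence diagram with finite variables and no forgetting. We give a short, self-contained proof of this theorem, covering every way of breaking ties in the algorithm. The idea is to keep a probability table for each chance node that is removed. The product of the utility and all the tables then never decreases at any outcome, and it stays constant at outcomes that agree with the computed policy. A single summation proves optimality. The proof uses neither conditional independence nor the principle of optimality, and it does not need to show first that each reduction preserves the optimal value.

---

An influence diagram describes a sequential decision problem by a directed graph (Howard and Matheson 1981). Building on Olmsted (1983), Shachter (1986) showed that a regular diagram with a value node can be solved by reversing arcs and removing nodes. His proof justifies four reductions separately, using conditional expectations, conditional independence and a dynamic programming step. It then shows that some reduction is always available.

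Later methods rest on related arguments. Variable elimination (Shenoy 1992; Jensen, Jensen and Dittmer 1994) evaluates an alternating sequence of sums and maxima obtained from the backward recursion. The treatment of Jensen et al. also needs a lemma saying that the probability factor is constant in the decision being eliminated. Lauritzen and Nilsson (2001) optimize one decision at a time, under conditions expressed by graph separation. The closest work to ours is Shachter and Ndilikilikesha (1993). They manipulate a product of nonnegative tables and describe chance node removal as reversal followed by deletion. They keep a separate policy selection step, and refer to the 1986 paper for completeness.

We dispense with the intermediate optimization problems. With the utility $U$ shifted to be nonnegative, we show that a run of the algorithm produces an inequality

$$U(x)\,p(x)\le u^*\,q(x)\qquad\text{for every outcome }x.$$

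Here $p$ is the product of the given probability tables, $u^*$ is the number returned, and $q$ is another product of probability tables. Equality holds wherever the computed policy is obeyed. Summing against an arbitrary policy finishes the proof.

Several ingredients are borrowed. The operations are those of Olmsted and Shachter, and reversing a node's arcs in graph order appears in Shachter (1986, 1988). Cooper (1988) and Shachter and Peot (1992) treat utility as a likelihood; in that reading, our reversal into the value node is the evidence reversal of Shachter (1989). Bounds of the displayed form are a kind of weak duality, and Gutoski and Watrous (2007, Theorem 9) characterize optimal values of quantum strategies by them. Our contribution is to observe that Shachter's algorithm itself constructs such a bound, and that this replaces the separate optimality arguments. No result of these papers is used in our proofs.

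Section 1 shows the idea in an example. Section 2 gives the definitions, and Section 3 the operations. Section 4 proves the theorem, and Section 5 compares the proof with the original.

## 1. A Formulation Example

Consider a small version of the oil wildcatter's problem of Raiffa (1968). A site is wet or dry with equal probability. A test, correct with probability $3/4$, is seen before we decide to drill or pass. Drilling has utility 4 at a wet site and 0 at a dry one. Passing has utility 2. Let $p$ be the joint probability of the site and the test result.

Now imagine a second model $q$, in which the test is positive with probability $3/5$ and the site is determined *after* the decision. If we drill, the site is wet. If we pass, it agrees with the test with probability $3/4$. Table I compares the two models.

**Table I.** Values at a wet site and at a dry site

| Test | Decision | $Up$ | $\frac52 q$ |
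|---|---|---|---|
| positive | drill | 3/2, 0 | 3/2, 0 |
| positive | pass | 3/4, 1/4 | 9/8, 3/8 |
| negative | drill | 1/2, 0 | 1, 0 |
| negative | pass | 1/4, 3/4 | 1/4, 3/4 |

A policy picks one row for each test result. Whatever it picks, the entries in the last column total $5/2$, because $q$ is a probability model. These entries dominate those of $Up$, so no policy earns more than $5/2$. Drilling exactly when the test is positive picks rows where the two columns agree, and is therefore optimal.

## 2. Formal Definitions

An *oriented influence diagram* is a finite directed graph with chance nodes $C$, decision nodes $D$ and a value node $v$. We write $P(i)$ and $S(i)$ for the direct predecessors and direct successors of node $i$. Each node $i\ne v$ has a variable $x_i$ ranging over a nonempty set $\Omega_i$. As in Shachter's proofs, these sets are finite. An *outcome* is a vector $x=(x_i)_{i\in C\cup D}$, and all functions below are regarded as functions of $x$.

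A *table* for node $i\neq v$ is a nonnegative function that depends only on $x_i$ and $x_{P(i)}$ and sums to 1 over $x_i$. The diagram specifies a table $\pi_i$ for each chance node, and a real utility $U$ depending only on $x_{P(v)}$.

The diagram is *regular* if it has no directed cycle, $v$ has no successors, and some directed path contains all the decisions. The nodes can then be put in an *ordered list*, in which every arc points forward and $v$ comes last.

For each decision $d$ preceding a decision $e$, we add the *no forgetting* arcs from $P(d)\cup\{d\}$ to $e$. They shortcut existing paths, so they create no cycle. Afterward, any two distinct decisions can be named $d$ and $e$ so that

$$P(d)\cup\{d\}\subseteq P(e).\tag{1}$$

A *policy* $\delta$ assigns a table $\delta_d$ to each decision in this completed graph. Thus randomization is allowed. The expected utility of $\delta$ is

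$$J(\delta)=\sum_x U(x)\prod_{i\in C}\pi_i(x)\prod_{d\in D}\delta_d(x).\tag{2}$$

**Proposition 1. Total Mass.** *Number the variables $x_1,\dots,x_n$. If each function $f_k$ depends only on $x_k,\dots,x_n$ and sums to 1 over $x_k$, then $\sum_x f_1\cdots f_n=1$.*

**Proof.** Sum over $x_1$, then over $x_2$, and so on. Each sum removes one factor. ∎

Reading an ordered list backward, we see that the weights multiplying $U$ in (2) form a probability distribution. Adding a constant to $U$ therefore adds the same constant to every $J(\delta)$. We call an oriented, regular diagram with finite variables *prepared* if its no forgetting arcs have been added and its utility has been shifted so that $U\ge0$.

## 3. Transformations of the Diagram

We use three operations. To treat chance and value nodes together, write $\pi_v=U$.

**Deletion.** A node other than $v$ is *barren* if it has no successors. It may be deleted along with its incoming arcs.

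**Maximization.** Let $d\in P(v)$ be a decision with $P(v)\subseteq P(d)\cup\{d\}$. Record the set $d^*(x)$ of alternatives $x_d$ that maximize $U$ when the other variables are fixed. Replace $U$ by $\max_{x_d}U$, and delete the arc $(d,v)$.

If a decision is deleted without having been maximized, we record $d^*(x)=\Omega_d$. In either case $d^*(x)$ is nonempty and depends only on $x_{P(d)}$.

**Reversal.** Let $(i,j)$ be an arc out of a chance node. Reversal is permitted if $j$ is a chance node and there is no other directed path from $i$ to $j$, or if $j=v$ and $S(i)=\{v\}$. Put $R=(P(i)\cup P(j))\setminus\{i\}$. The direct predecessors of $j$ become $R$. Those of $i$ become $R\cup\{j\}$, or just $R$ if $j=v$. Set

$$\pi_j^{\rm new}=\sum_{x_i}\pi_i\pi_j,\qquad \pi_i^{\rm new}=\frac{\pi_i\pi_j}{\pi_j^{\rm new}}.\tag{3}$$

For values of the new predecessors of $i$ at which the denominator vanishes, let $\pi_i^{\rm new}$ be any distribution on $\Omega_i$.

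**Proposition 2. Reversal.** *In an acyclic diagram with $U\ge0$, a permitted reversal creates no cycle, leaves a table at each chance node, and satisfies*

$$\pi_i^{\rm new}\pi_j^{\rm new}=\pi_i\pi_j.\tag{4}$$

**Proof.** Equation (4) follows from (3), since a vanishing sum of nonnegative terms has all its terms zero. The new functions involve only the allowed variables, and $\pi_i^{\rm new}$ sums to 1 over $x_i$. If $j\ne v$, then $\pi_j^{\rm new}$ sums to 1 over $x_j$, because $\pi_i$ does not involve $x_j$.

Only arcs into $\{i,j\}$ change. A new cycle would therefore leave this pair and follow old arcs to a node of $R$. In the old graph, that path would extend to a cycle or to a second path from $i$ to $j$. ∎

All three operations thus keep the graph acyclic, $U$ nonnegative, and $v$ without successors. None changes the direct predecessors of a remaining decision, so (1) also persists.

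## 4. The Algorithm

Call a node $i\in P(v)$ *eligible* if it is a chance node with no decision in $S(i)$, or a decision with $P(v)\subseteq P(i)\cup\{i\}$. The following procedure is Shachter's with its priority rules dropped.

```
PROCEDURE EVALUATE
  delete barren nodes until none is left
  WHILE P(v) ≠ ∅ DO
    choose any eligible node i
    IF i is a decision
      THEN maximize over i
      ELSE reverse the arcs out of i in any permitted order,
           ending with (i, v)
    delete barren nodes until none is left
  RETURN the constant u* = U and the records d*
```

**Theorem 1. Termination.** *On a prepared diagram, an eligible node exists at the start of every pass, and the pass can be completed and deletes the chosen node. Every run ends with $v$ as the only node.*

**Proof.** Whenever the loop condition is tested, there are no barren nodes. If $v$ is not alone, let $\ell$ be the node just before it in an ordered list. Then $S(\ell)=\{v\}$, so the loop continues. If $\ell$ is a chance node, it is eligible. If $\ell$ is a decision, then by (1) the set $P(\ell)\cup\{\ell\}$ contains all decisions and all their direct predecessors. Either this set contains $P(v)$, and $\ell$ is eligible, or some member of $P(v)$ lies outside it and is an eligible chance node.

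It remains to see that any chosen node $i$ becomes barren. If $i$ is a chance node, the arc to its earliest direct successor in a current ordered list can be reversed, since a second path would start through an earlier one. Every reversal of an arc out of $i$ lowers $|S(i)|$ by one. If $i$ is a decision, then $(i,v)$ is its only outgoing arc. Indeed, any other would extend to a path to $v$, whose penultimate node lies in $P(i)\cup\{i\}$, giving a cycle. Thus every pass deletes a node. ∎

A policy *follows the records* if $\delta_d(x)=0$ whenever $x_d\notin d^*(x)$. Since $d^*(x)$ is nonempty and depends only on $x_{P(d)}$, there is a deterministic policy that does so.

**Theorem 2. Optimality.** *For every run on a prepared diagram and every policy $\delta$, we have $J(\delta)\le u^*$, with equality if $\delta$ follows the records.*

**Proof.** Let $C$, $D$ and the set of outcomes always refer to the input diagram. When a chance node $i$ is deleted, let it keep its last table, which we call $q_i$. Fix an outcome $x$ and follow, through the run, the number

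$$F(x)=U^{\rm current}(x)\prod_{i\in C}\pi_i^{\rm current}(x).$$

Deletion does not change it. Reversal does not change it, by (4). Maximization over $d$ cannot decrease it, and does not change it if $x_d\in d^*(x)$. Comparing the start of the run with the end gives

$$U(x)\prod_{i\in C}\pi_i(x)\;\le\;u^*\prod_{i\in C}q_i(x),\tag{5}$$

with equality if $x_d\in d^*(x)$ for all $d$.

Multiply (5) by $\prod_d\delta_d(x)$ and sum over $x$. The left side becomes $J(\delta)$. On the right, each table $q_i$ or $\delta_d$ involves only its own node and that node's direct predecessors at the time of deletion, all of which are deleted later. By Proposition 1, with the variables in order of deletion, the right side becomes $u^*$. If $\delta$ follows the records, the multiplier vanishes wherever (5) is strict. ∎

Shachter's procedure IDEVAL starts by deleting barren nodes. In each pass it chooses a chance node with $S(i)=\{v\}$ if there is one, otherwise an eligible decision, and otherwise an eligible chance node. It removes a decision by maximization and then deletes barren nodes. It removes a chance node $i$ by reversing its arcs to chance nodes, replacing $U$ by $\sum_{x_i}\pi_iU$, and passing the direct predecessors of $i$ to $v$.

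**Corollary 1. Shachter's Theorem.** *Let an oriented, regular influence diagram have finite variables, any real utility, and its no forgetting arcs added. Every run of IDEVAL reduces it to the value node and returns the maximal expected utility. Every policy following the records is optimal.*

**Proof.** IDEVAL changes $U$ only by averages and maxima. Shifting $U$ thus shifts the returned value equally and changes no record, so we may assume $U\ge0$.

The last step in removing a chance node $i$ is our reversal of $(i,v)$ followed by deletion of $i$, except that the discarded table is not computed. No other node becomes barren: the reversals delete only arcs out of $i$, and after the last one every direct predecessor of $i$ has an arc to $v$. Hence every run of IDEVAL is a run of EVALUATE, and Theorems 1 and 2 apply. ∎

Shachter's Theorem 4, on the existence of a removable node, is contained in Theorem 1. His conclusion that regular diagrams are *proper*, or unambiguous, also follows. Each policy determines one joint distribution by Proposition 1, and when there is a value node every run returns the same number, $\max_\delta J(\delta)$. Finally, the remainder of a run of EVALUATE is itself a run on the intermediate diagram. Every intermediate diagram therefore has maximal expected utility $u^*$, attained by following the records of its decisions.

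In the example of Section 1, we first reverse the arc from the site to the test, and then the arc from the site to $v$. The utility of drilling becomes 3 after a positive test and 1 after a negative one. Maximization replaces these by 3 and 2. Reversing the arc from the test to $v$ gives $u^*=5/2$ and the table $(3/5,2/5)$. The retained tables form the model $q$, and (5) is Table I.

## 5. Conclusions

The proof covers Shachter's theorem for finite variables in full, including zero probabilities, utilities of either sign, all permitted orders of operation, and comparison with randomized policies.

The simplification lies in what no longer has to be proved. Barren node removal needs no argument, because the deleted table stays in the product. Chance node removal and arc reversal become the single identity (4). Decision node removal becomes the inequality $U\le\max_{x_d}U$. We never identify an intermediate table with a conditional probability of the original model, or an intermediate utility with a conditional expectation, and we never exchange a maximum over policies with a sum. That the reductions preserve value comes out as a consequence.

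The proof also isolates the role of no forgetting. It is used once, to find an eligible node. Once the diagram has been reduced to its value node, inequality (5) certifies the answer by itself.
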